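# The exploration cost of satisficing in multi-armed bandit problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent that seeks any arm with mean reward above a known threshold can achieve finite regret. We determine how many switches between arms it must make to keep that regret small when the gaps are unknown. We consider three problems with $N$ Gaussian arms and prove matching bounds for each. When all means differ from the threshold by order $\epsilon$, we find the tradeoff between regret and switches with its sharp constant. When the best mean may equal the threshold, the optimal regret has order $(N+\log\log(1/\epsilon))/\epsilon$, and $O(N)$ switches suffice. When regret of order $N/\gamma$ is required in terms of the margin $\gamma$ of the best arm alone, the optimal number of switches has order $N\log(1/\gamma)/\log\min\{N,\log(1/\gamma)\}$, which is less than the doubling method uses.

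## I. Introduction

Changing from one option to another is often the expensive part of learning. A robot must travel to a new site, and a plant must be reconfigured to run a new design. Satisficing, Simon's term [1] for settling on any option that meets a target, appears well suited to such problems, since an agent that meets its target has no reason to move.

Reverdy, Srivastava, and Leonard [2] formulated satisficing objectives for the stochastic multi-armed bandit problem. They measured exploration cost by the mean number of switches between arms. In their simulations, relaxing the objective lowered this cost at little loss in reward, but they proved no bound on switches. In this paper we determine how far the exchange can be taken when the threshold is known.

The regret side of the question has since been studied extensively. In [3], the authors obtained finite regret and thereby corrected the logarithmic lower bound stated in [2]; see also [4]. The case in which the threshold equals the best mean was introduced in [5]. If a lower bound $\epsilon$ on the gaps is supplied, regret $O(N/\epsilon)$ is attainable there [6]. If it is not, the best bound we know of is that of [7], whose worst case is $O(N\epsilon^{-1}\log(1/\epsilon))$. In [8], the authors obtained regret of order $N/\gamma$, up to logarithmic factors, where $\gamma$ is the margin of the best arm above the threshold. Switching has been analyzed for the maximizing objective [9], [10]. To our knowledge, its tradeoff with satisficing regret has not.

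We first consider means that are separated from the threshold, at an unknown scale $\epsilon$. With $O(\log^\beta(1/\epsilon))$ switches, $0\le\beta<1$, the optimal regret is asymptotically
$$
(1-\beta)\cdot\frac1N\sum_{i:\Delta_i>0}\frac{2}{\Delta_i}\cdot\log\log\frac1\epsilon ,
$$
where $\Delta_i$ is the shortfall of arm $i$. The coefficient is the average of the familiar Lai–Robbins terms $2/\Delta_i$, not their sum. Only one arm has to pay for discovering the scale.

We then allow the best mean to equal the threshold. The iterated logarithm becomes unavoidable, however many switches are made. An algorithm with $O(N)$ switches improves the worst case of [7] to the optimal $O((N+\log\log(1/\epsilon))/\epsilon)$.

Finally, we consider guarantees of the type in [8], which ignore the gaps of the non-satisfying arms. Sweeping through the arms at successively doubled precisions takes order $N\log(1/\gamma)$ switches. We show that a factor of order $\log\min\{N,\log(1/\gamma)\}$ can be saved, and no more.

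Several ingredients come from earlier work. The iterated logarithm in one-sided testing is due to Farrell [11]; see also [12]. In best-arm identification, Chen and Li [13] used nearly disjoint events at different scales and showed that this term need not be paid for every arm. Instances with many gap scales were used to bound rounds of adaptivity in [14]. The confidence levels in our last algorithm follow the idea of MOSS [15].

Section II gives the model. Section III defines the three problems and proves the lower bounds. Section IV reviews a sequential test, from which Section V builds the algorithms. Section VI combines the bounds, and Section VII concludes.

## II. The satisficing multi-armed bandit problem

### A. Regret and exploration cost

At each time $t\ge1$ the agent picks an arm $i_t\in\{1,\dots,N\}$, where $N\ge2$. It receives an independent reward $r_t\sim\mathcal N(m_{i_t},1)$. We subtract the known threshold, so that arm $i$ is *satisfying* if $m_i\ge0$. An *instance* is a vector $m\in[-1,1]^N$ with $m^*=\max_i m_i\ge0$. It is *$\epsilon$-separated* if $|m_i|\ge\epsilon$ for all $i$.

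Let $\Delta_i=\max\{-m_i,0\}$. The total expected satisficing regret and the exploration cost are
$$
R(m)=\mathbb E_m\sum_{t\ge1}\Delta_{i_t},\qquad
S(m)=\mathbb E_m\sum_{t\ge2}\mathbf 1(i_t\ne i_{t-1}).
$$
A *visit* is a maximal block of consecutive pulls of one arm. We also define
$$
H(m)=\frac1N\sum_{i:\Delta_i>0}\frac2{\Delta_i}.
$$

Policies are given neither a horizon nor the gaps. Their internal randomness is drawn at time zero, so the history $\mathcal F_t$ determines $i_{t+1}$.

The regret $R$ is that of [2] with sufficiency parameter $\delta=0$. By [2, Lemma 5], our results also apply to the corresponding robust objective, with regret measured in standardized means.

### B. Symmetric policies

A policy is *symmetric* if it begins by relabeling the arms uniformly at random. Adding this step to any policy replaces $R$ and $S$ by their averages over permutations of $m$. It therefore cannot harm a worst-case guarantee, and we consider only symmetric policies.

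Each newly tried arm is then uniform among the untried arms. If exactly one arm is satisfying and $R(m)<\infty$, that arm is eventually tried, so
$$
S(m)\ge (N-1)/2. \tag{1}
$$

### C. Change of measure

We use the following standard inequalities.

**Lemma 1 (Change of measure).** *Let $m,m'\in\mathbb R^N$. Let $\sigma$ be a possibly infinite stopping time such that $\sum_{t\le\sigma}(m_{i_t}-m'_{i_t})^2\le v$ always. For $E\in\mathcal F_\sigma$ and $\eta>0$,*
$$
\Pr\nolimits_{m'}[E]\ge \Pr\nolimits_m[E]^{1+1/\eta}e^{-(1+\eta)v/2}, \tag{2}
$$
$$
|\Pr\nolimits_m[E]-\Pr\nolimits_{m'}[E]|\le\sqrt v/2. \tag{3}
$$
*In particular, $\Pr_m[E]\le e^{v/2}\Pr_{m'}[E]^{1/2}$.*

*Proof.* The likelihood ratio $Z_t$ of $m$ to $m'$ on $\mathcal F_{t\wedge\sigma}$ satisfies $\mathbb E_{m'}Z_t^p\le e^{p(p-1)v/2}$ for $p>1$. It therefore converges in $L^p$ to the likelihood ratio on $\mathcal F_\sigma$. Hölder's inequality with $p=1+\eta$ gives (2). The Kullback–Leibler divergence is at most $v/2$, so Pinsker's inequality gives (3). ∎

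As a first application, we recover the usual baseline. If $m_1\in[0,\epsilon]$ and all other means equal $-\epsilon$, then
$$
R(m)\ge N/(192\epsilon). \tag{4}
$$
Let $n=\lceil1/(16\epsilon^2)\rceil$, and let $E$ be the event that arm 1 is among the first $\lfloor N/2\rfloor$ arms to reach $n$ pulls. If all means are $-\epsilon$, then $E$ has probability at most $1/2$. Stopping just before the $n$th pull of arm 1, (3) gives $\Pr_m[E]\le3/4$. Outside $E$, the regret is at least $\lfloor N/2\rfloor n\epsilon$, which proves (4).

## III. Bounds on optimal performance

### A. Problem 1: Separated means

In the first problem the instance is $\epsilon x$, where the pattern $x$ is fixed and the scale $\epsilon$ is unknown. Let $x$ be an instance with a non-satisfying arm, and let $x_-$ be its smallest positive gap. Define the normalized regret at scale $e^{-u}$ by
$$
\rho(u)=R(e^{-u}x)/H(e^{-u}x).
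$$
Low regret at coarse scales forces switches at every finer scale.

**Theorem 2 (Regret–switching inequality).** *For every $\eta>0$ there is $c>0$, depending only on $\eta$ and on lower bounds for $x_-$ and $H(x)$, such that every symmetric policy obeys*
$$
S(e^{-L}x)\ge c\int_0^L e^{-(1+\eta)\rho(u)}\,du\qquad\text{for all }L\ge0.
$$

*Proof.* Take $\eta<1/4$, and write $H=H(x)$ and $\alpha=(\eta x_-H)^2$. Write $\Pr_u$ for the law under $e^{-u}x$. Fix $u\in[0,L]$ with $\rho=\rho(u)<\infty$.

Let $t_0=\lceil\alpha e^{2u}\rceil$ and $I=i_{t_0}$. Let $\tau$ count the pulls from $t_0$ to the end of that visit. Set $h(i)=2/|x_i|$ if $x_i<0$ and $h(i)=0$ otherwise.

When all means are zero, $I$ is uniform and $\mathbb E\,h(I)=H$. Since $0\le h\le2/x_-$, (3) at time $t_0-1$ gives
$$
\mathbb E_u h(I)\ge(1-\eta)H.
$$
Put $\xi=\Delta_I^2\tau/2$ when $x_I<0$, and $\xi=0$ otherwise. The regret of the $\tau$ pulls is $e^uh(I)\xi$, so $\mathbb E_u[h(I)\xi]\le\rho H$. With $z=(1+\rho)/(1-2\eta)$, it follows that $\mathbb E_u[h(I);\xi>z]\le(1-2\eta)H$. Hence the event $E_u=\{x_I<0,\ \xi\le z\}$ satisfies
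$$
\Pr\nolimits_u[E_u]\ge\eta x_-H/2.
$$

We now change the instance to $e^{-L}x$. Stop at $t_0-1$ if $x_I\ge0$, and otherwise after $\min\{\tau,\lfloor2z/\Delta_I^2\rfloor\}$ further pulls. Then (2) applies with $v=\alpha+2z$ and gives $\Pr_L[E_u]\ge c\,e^{-(1+\eta)z}$.

On $E_u$ a switch occurs in the window
$$
W_u=[\alpha e^{2u},\ K(1+\rho(u))e^{2u}],
$$
where $K$ depends only on $\eta$ and $x_-$. These windows overlap little: for every $t>0$,
$$
\int_0^\infty\frac{\mathbf 1(t\in W_u)}{1+\rho(u)}\,du
\le\int_{-\infty}^{\frac12\log(t/\alpha)}\frac{Ke^{2u}}{t}\,du=\frac K{2\alpha}. \tag{5}
$$
Summing (5) over the switching times and taking expectations yields
$$
\frac K{2\alpha}S(e^{-L}x)\ge c\int_0^L\frac{1}{1+\rho(u)}\exp\Big(-\frac{1+\eta}{1-2\eta}(1+\rho(u))\Big)du .
$$
Since $1/(1+\rho)\ge\eta e^{-\eta\rho}$, the result follows on renaming $\eta$. ∎

### B. Problem 2: No margin

In the second problem, satisfying arms may have mean exactly zero. The same integral must then converge, whatever the number of switches.

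**Theorem 3 (No-margin regret bound).** *Let $x\in\{0,-1\}^N$ contain both values. For every symmetric policy and every $\eta>0$,*
$$
\int_0^\infty e^{-(1+\eta)\rho(u)}\,du<\infty .
$$

*Proof.* We keep the notation of the previous proof. Let $n$ be the total number of pulls of arms in $B=\{i:x_i=-1\}$. Some arm is pulled infinitely often. When all means are zero, symmetry therefore gives $n=\infty$ with probability at least $|B|/N=H/2$.

Stopping just before the $t_0$th pull in $B$, (3) gives $\Pr_u[n\ge t_0]\ge(1-\eta)H/2$. Also $\mathbb E_un=\rho He^{2u}$, so $\Pr_u[n>2ze^{2u}]\le(1-2\eta)H/2$. Thus
$$
\Pr\nolimits_u[t_0\le n\le2ze^{2u}]\ge\eta H/2 .
$$
Stop just before pull number $\lfloor2ze^{2u}\rfloor+1$ in $B$, and apply (2) with $v=2z$. When all means are zero, the event $n\in W_u$ then has probability at least $c\,e^{-(1+\eta)z}$. Take expectations in (5) with $t=n$, and conclude as before. ∎

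### C. Problem 3: Gap-free satisficing

In the third problem the agent must guarantee, for a given $A\ge2$,
$$
R(m)\le AN/m^*\qquad\text{for every instance with }m^*>0. \tag{6}
$$
For $\gamma\in(0,1]$ we write
$$
\Lambda=\log_2(2/\gamma),\qquad D=\min\{N,\Lambda\}.
$$

**Theorem 4 (Gap-free switching bound).** *There is an absolute constant $c>0$ with the following property. For every symmetric policy obeying (6) and every $\gamma\in(0,1]$, some $\gamma$-separated instance with $m^*=\gamma$ has*
$$
S(m)\ge cN\Big(1+\frac{\Lambda}{\log(AD)}\Big).
$$

*Proof.* Set
$$
J=\lceil64e^8AD\rceil,\quad y_q=J^q,\quad
Q=\Big\lfloor\frac{\log(1/\gamma)}{\log J}\Big\rfloor,\quad
n=\Big\lfloor\frac{N-2}{2\Lambda}\Big\rfloor .
$$
Then $Q\le\Lambda$ and $N/(n+1)\le4D$.

Give arm 1 mean $\gamma$. For each $q=1,\dots,Q$, give $n$ arms mean $-1/y_q$. Give the remaining arms mean $-\gamma$, and call them *near* arms. There are at least $N/2$ of them.

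Let $T_a(q)$ be the time of pull number $y_q^2$ of arm $a$, or infinity if there is none. We claim that if $a\ne b$ are each either a near arm or arm 1, then
$$
\Pr\nolimits_m[T_b(q+1)<T_a(q)]\le1/4\qquad(0\le q<Q). \tag{7}
$$

Call this event $E$. Obtain $m'$ from $m$ by setting $m'_a=1/y_q$ and $m'_b=-1/y_{q+1}$. By (6), $R(m')\le ANy_q$. At least $n+1$ arms have mean $m'_b$, so by symmetry the expected regret due to $b$ is at most $4ADy_q$. On $E$, the regret due to $b$ is at least $y_{q+1}$. Therefore $\Pr_{m'}[E]\le4AD/J$.

The two means changed by at most $2/y_q$ and $2/y_{q+1}$. Lemma 1 thus applies at $\min\{T_a(q),T_b(q+1)\}$ with $v=8$. It gives $\Pr_m[E]\le e^4\sqrt{4AD/J}\le1/4$, proving (7).

Since $R(m)<\infty$, every $T_1(q)$ is almost surely finite. Let $a$ be a near arm and $q+2\le Q$. Two applications of (7) show that, with probability at least $1/2$,
$$
T_1(q)<T_a(q+1)<T_1(q+2).
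$$
This requires a switch to $a$ between $T_1(q)$ and $T_1(q+2)$. Summing over near arms and even $q$ gives $S(m)\ge(N/4)\lfloor Q/2\rfloor$. Together with (1) and $\log J=O(\log(AD))$, this proves the theorem. ∎

**Remark 5 (Weaker guarantees).** No finite bound of the form $R(m)\le\psi(1/m^*)$ is compatible with bounded exploration cost. To see this, repeat the proof with $n=0$ and $y_{q+1}=y_q+\lceil16e^8\psi(y_q)\rceil$, and let $\gamma\to0$.

## IV. Alarms for Gaussian rewards

The algorithms of [2] allow the agent to keep an arm while it remains eligible. Ours decide eligibility using Wald's one-sided probability ratio test. An *alarm* $(\theta,a)$, with $\theta,a>0$, watches fresh rewards $r_1,r_2,\dots$ from one arm and *rings* at
$$
\tau=\min\Big\{n:\sum_{s=1}^n(-\theta r_s-\theta^2/2)\ge a\Big\}.
$$

**Lemma 6 (Performance of an alarm).** *Let the arm have mean $\mu$.*

1. *If $\mu=-\Delta$ and $\theta\le\Delta$, then $\mathbb E\tau\le a/(\theta\Delta-\theta^2/2)+1+4/\Delta^2$.*
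2. *If $\mu\ge0$ and $w=e^{-a(1+2\mu/\theta)}$, then $\Pr[\tau<\infty]\le w$ and $\mathbb E[\tau;\tau<\infty]\le w\,(1+(2a+4)/\theta^2)$.*

*Proof.* Lorden's inequality [16] states that a random walk with increments $X$ of mean $d>0$ overshoots any nonnegative level by at most $\mathbb E[(X^+)^2]/d$ in expectation. In the first case, $d=\theta\Delta-\theta^2/2\ge\theta\Delta/2$ and $\mathbb EX^2=d^2+\theta^2$. Wald's identity gives statement 1.

In the second case, let $\lambda=1+2\mu/\theta$. Then $e^{\lambda X}$ is the likelihood ratio of mean $-\mu-\theta$ to mean $\mu$. The product of these ratios is at least $1/w$ when the alarm rings. Change measure and apply statement 1 with $\Delta=\mu+\theta$. ∎

## V. Algorithms for satisficing with few switches

### A. Problems 1 and 2: The cyclic algorithm

Fix $\eta\in(0,1/2]$ and a nondecreasing function $g:[0,\infty)\to[1,\infty)$. Let $U=\{0,\eta,2\eta,\dots\}$.

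The *cyclic algorithm* arranges the arms in uniformly random order and goes through them cyclically. It stays with an arm until an alarm rings, then cancels all running alarms and moves to the next arm. It sets two kinds of alarm.

- *Clock alarms.* For each $u\in U$, at time $t_u=\lceil Ne^{2u}\rceil$, it sets the alarm $(e^{-u},g(u))$ on the current arm.
- *Arrival alarms.* When a visit starts at time $t$, it sets the alarms $(2^j\sqrt{N/t},a_j)$ for $j\in\mathbb Z$. Here $a_j=6+2\log(1+j)$ for $j\ge0$, and $a_j=6+2|j|$ for $j<0$.

The clock alarms test each scale once. The arrival alarms use the elapsed time as an estimate of the scale, so later arms need not discover it again.

Let $g_0(u)=1+(1+\eta)\log(1+u)$.

**Theorem 7 (Performance of the cyclic algorithm).** *Let every positive gap of $m$ be at least $\epsilon=e^{-L}$, where $L\ge0$, and put $G=g(L+1)$. Suppose that $m$ is $\epsilon$-separated or that $g=g_0$. Then*

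1. *$S(m)\le CN\big(1+\int_0^Le^{-g(u)}du\big)$;*
2. *$R(m)\le C(N+G)/\epsilon$;*
3. *$R(m)\le(1+3\eta)\,G\,H(m)+C'/\epsilon$.*

*Here $C$ depends only on $\eta$. The constant $C'$ depends only on $\eta$, $N$, and an upper bound $\kappa$ on $\max_i|m_i|/\epsilon$.*

*Proof.* The constants may change from line to line. Let $\ell(x)=\log(e+\log(1+x))$. This function is increasing and concave, $\ell(x)/x$ is decreasing, and $\ell(kx)\le(1+\log k)\ell(x)$ for $k\ge1$.

*Single visits.* Consider a visit that starts at time $t$. If the arm has gap $\Delta>0$, some arrival alarm $j$ has $\theta\in(\Delta/2,\Delta]$. By Lemma 6, the expected length is at most $(3a_j+5)/\Delta^2$. In particular, for an absolute constant $C_0\ge1$,
$$
\mathbb E[\text{length}]\le C_0\,\ell(\Delta^2t/N)/\Delta^2\qquad\text{if }t\ge N/\Delta^2. \tag{8}
$$
If the arm is satisfying, let $s$ be the start of the next visit. Lemma 6 gives
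$$
\mathbb E[s;\ \text{an arrival alarm rings}]\le t\sum_{j\in\mathbb Z}e^{-a_j}\big(2+(a_j+2)4^{-j}\big)\le t/6, \tag{9}
$$
since the sum is less than $28e^{-6}$. In particular, an arrival alarm rings with probability at most $1/6$.

Let $\mu_0$ be the smallest mean of a satisfying arm. Clock alarm $u$ rings on a satisfying arm with probability at most $w_u=\exp(-g(u)(1+2\mu_0e^u))$. Under either hypothesis,
$$
\sum_{u\in U,\,u\ge L}w_u\,g(u)\log(3+u-L)\le C. \tag{10}
$$
Indeed, separation gives $w_ug(u)\le\exp(-2e^{u-L})$, while $g=g_0$ gives $w_u\le(1+u)^{-1-\eta}$.

*Switches.* Let $V(t)$ count the visits to satisfying arms that start after time $t$. Each, except possibly the last, is ended by an alarm set after $t$. Thus, for every $n$,
$$
\mathbb E[V(t)\wedge n]\le1+\sum_{u:t_u>t}w_u+\tfrac16\mathbb E[V(t)\wedge n].
$$
It follows that $\mathbb EV(t)\le\frac65(1+\sum_{t_u>t}w_u)$. There are at most $NV(0)$ visits in all, so (10) gives statement 1.

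Choose an absolute constant $K\ge e^2$ such that $C_0\ell(x)\le x$ for $x\ge K$. Put $T_0=\lceil KN/\epsilon^2\rceil$. The same estimate gives
$$
\mathbb EV(t)\le C(1+\log(T_0/t))\qquad(0<t\le T_0). \tag{11}
$$
At most $1+V(t)$ visits to any given arm start after $t$.

*Early regret.* For a non-satisfying arm $i$, let $u_i$ be the least $u\in U$ with $e^{-u}\le\Delta_i$, and let $\tau_i=t_{u_i}$. Then $u_i\le L+1$, $e^{-u_i}\ge(1-\eta)\Delta_i$, and $N/\Delta_i^2\le\tau_i\le T_0$. We divide the pulls of arm $i$ into four classes.

(a) *Pulls before $\tau_i$.* The arms with $u_i=u$ together have at most $Ne^{2u}$ such pulls, each costing at most $2e^{-u}$. Summing over $u$ gives regret at most $CN/\epsilon$.

(b) *The remainder of a visit in progress at $\tau_i$.* Given $i_{\tau_i}=i$, clock alarm $u_i$ limits its expected regret to
$$
\frac1{\Delta_i}\Big(\frac{2G}{1-\eta^2}+5\Big). \tag{12}
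$$
For each $u$ this happens for at most one arm. The total is at most $CG/\epsilon$.

(c) *Visits starting in $(\tau_i,T_0]$.* By (8) and (11), their expected regret is at most $C(1+\log(\Delta_i/\epsilon))^2/\Delta_i\le C/\epsilon$. The total over the arms is at most $CN/\epsilon$.

(d) *Visits starting after $T_0$.* We bound these next.

*Late regret.* Cut the sequence of all visits starting after $T_0$ into *runs*. A new run begins whenever a clock alarm rings on a satisfying arm.

Condition on a run starting at time $s$. Let $s_k$ be the start of its $k$th visit, with $s_k=0$ if there is none. By (8), a non-satisfying visit multiplies $s_k$ by at most $1+1/N$ in conditional expectation. By (9), a satisfying visit multiplies it by at most $1/6$. Any $N$ consecutive visits include a satisfying one, and $e/6<1$. Hence $\sum_k\mathbb Es_k\le CNs$.

By (8) and the properties of $\ell$, visit $k$ has conditional expected regret at most
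$$
\frac C\epsilon\,\ell(\epsilon^2s_k/N)\le\frac C\epsilon\,\ell(\epsilon^2s/N)\,\frac{s_k}s .
$$
The run therefore costs at most $(CN/\epsilon)\,\ell(\epsilon^2s/N)$. It remains to sum $\ell(\epsilon^2s/N)$ over the runs. There are three cases, according to the preceding visit. In each, $s>T_0$ implies $\ell(\epsilon^2s/N)\le\epsilon^2s/N$.

First, suppose clock alarm $u$ rang on a satisfying arm. By Lemma 6, the expectation of $\epsilon^2s/N$ on this event is at most $Cw_ug(u)e^{2(u-L)}$. Since $w_ug(u)\le1$, the terms with $u<L$ sum to at most $C$. For $u\ge L$ we have $\epsilon^2s/N\ge e^{2(u-L)}$. As $\ell(x)/x$ decreases, the term is at most $Cw_ug(u)\ell(e^{2(u-L)})$. By (10), these terms also sum to at most $C$.

In the other two cases the run is the first one. Suppose an arrival alarm rang on a satisfying arm. That visit started by $T_0$. Summing (9) over all such visits and using (11), the expectation of $s$ on this event is at most
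$$
\sum_{k\ge0}2^{-k}T_0\,\mathbb EV(2^{-k-1}T_0)\le CT_0 .
$$
This case contributes at most $C$.

Finally, suppose the preceding arm was non-satisfying. The pulls from $T_0$ to $s-1$ belong to classes (b) and (c), so their expected number is at most $C(N+G)/\epsilon^2$. By Jensen's inequality, this case contributes at most $\ell(C(1+G/N))$.

Class (d) thus has regret at most
$$
(CN/\epsilon)\,\ell(1+G/N), \tag{13}
$$
which proves statement 2.

*The sharp constant.* We may assume that some arm is non-satisfying. Let $t'=\lceil(2\eta/(N\kappa\epsilon))^2\rceil$, so that $t'\le\tau_i$.

For a visit to arm $i$ starting in $(t',\tau_i]$, the arrival alarm with $\theta\in(\Delta_i/2,\Delta_i]$ has $a_j\le C'$. By (11), all such visits together cost at most $C'/\epsilon$.

Any other visit of class (b) has $i_{t'}=i$. By symmetry and (3), this has probability at most $(1+\eta)/N$. So (12) bounds class (b) by $GH(m)/(1-\eta)+C'/\epsilon$.

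Since $H(m)\ge2/(N\kappa\epsilon)$ and $\ell(x)=o(x)$, (13) is at most $\eta GH(m)+C'/\epsilon$. Adding the four classes proves statement 3. ∎

### B. Problem 3: The survey algorithm

A *trial at level* $z\ge1$ pulls one arm until one of the alarms
$$
(2^j/z,\ 3(j+1)\log2),\qquad j=0,1,2,\dots,
$$
rings. These alarms watch the rewards minus $1/z$, so the threshold is slightly raised.

**Lemma 8 (Performance of a trial).** *Let $\tau$ be the length of a trial at level $z$ on an arm with mean $\mu$. For an absolute constant $C$:*

1. *if $\mu\ge2/z$, then $\Pr[\tau<\infty]\le(\mu z)^{-2}$;*
2. *if $\mu=-\Delta\in[-1,0)$, then $\Delta\,\mathbb E\tau\le Cz\min\{\Delta z,(\Delta z)^{-1/2}\}\le Cz$;*
3. *if $y>0$ and $\mu\ge-1/y$, then $\Pr[\tau\le y^2]\le e^2y/z$.*

*Proof.* For statement 1, the shifted mean is at least $\mu/2$. Alarm $j$ rings with probability at most $2^{-3k_j}$, where
$$
k_j=(j+1)(1+\mu z2^{-j})\ge\max\{j+1,\log_2(\mu z)\}.
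$$
This probability is at most $2^{-(j+1)}(\mu z)^{-2}$. Sum over $j$.

For statement 2, the shifted gap is $(1+\Delta z)/z\le2$. Lemma 6 with $j=\lfloor\log_2(1+\Delta z)\rfloor$ gives $\mathbb E\tau\le Cz^2\log(e+\Delta z)/(1+\Delta z)^2$, which implies the claim.

Statement 3 is trivial unless $y\le z/2$. Raising the mean only delays the alarms, so take $\mu=-1/y$. Apply Lemma 1 with $v=4$ to change the mean to $1/y$, and use statement 1. ∎

By statement 2, a trial at level $z$ costs nearly $z$ only when the gap is near $1/z$. An arm can have this property at only a few levels. The algorithm therefore samples a few arms to learn whether it can safely skip ahead.

Let $A\ge2$ be a power of two and $b_0$ a sufficiently large absolute constant. The *survey algorithm* starts with $z=1$ and repeats the following round.

1. Set $y=Az$ and then $z=y$. Let $b$ be the largest power of two with $b^7\le\min\{N,\log_2y\}$.
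2. *Survey.* If $b\ge b_0$, run trials at level $b^6y$ on $b$ arms drawn independently and uniformly. A trial raises a *flag* if $y^2/b^2<\tau\le b^8y^2$. If these trials raise no flag, set $z=by$.
3. *Sweep.* Run a trial at level $z$ on every arm.

If a trial never ends, the algorithm stays with that arm.

**Theorem 9 (Performance of the survey algorithm).** *There is an absolute constant $C$ such that, on every instance with $m^*=\gamma>0$,*

1. *$R(m)\le CAN/\gamma$;*
2. *$S(m)\le CN\big(1+\Lambda/\log(AD)\big)$.*

*Proof.* Consider a survey with parameters $y$ and $b$. Call an arm *expensive* if $b^{-2}\le\Delta_iy\le b$. By Lemma 8, a survey trial on a non-satisfying arm has
$$
\mathbb E\tau\le Cb^3y^2(\Delta_iy)^{-3/2}.
$$
Markov's inequality and statement 3 of that lemma give the following bounds.

- If the arm is expensive, $\Pr[\tau>b^8y^2]\le Cb^{-2}$ and $\Pr[\tau\le y^2/b^2]\le e^2b^{-7}$.
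- If $\Delta_iy<b^{-4}$, which includes satisfying arms, $\Pr[\tau\le b^8y^2]\le e^2b^{-2}$.
- If $\Delta_iy>b^5$, then $\Pr[\tau>y^2/b^2]\le Cb^{-5/2}$.

Choose $b_0$ so that an expensive arm raises a flag with probability at least $1/2$, and an arm with $\Delta_iy\notin[b^{-4},b^5]$ does so with probability at most $1/(2b)$.

*Regret.* The survey costs at most $Cb^7y\le CNy$, and a sweep at level $y$ costs at most $CNy$. In a sweep at level $by$, each expensive arm costs at most $Cby$, and each other arm at most $Cy$.

If a fraction $p$ of the arms is expensive, the higher level is chosen with probability at most $(1-p/2)^b$. Since $p(1-p/2)^b\le2/b$, the conditional expected regret of a round is at most $CNy$. This equals $CANz$, where $z$ is the value at the start of the round.

The starting values of $z$ are distinct powers of two. A round starts with a given $z\ge2/\gamma$ only if the best arm's trial ended in the sweep at that level. This has probability at most $(\gamma z)^{-2}$. Summing over powers of two,
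$$
R(m)\le CAN\Big(\sum_{z<2/\gamma}z+\sum_{z\ge2/\gamma}\frac1{\gamma^2z}\Big)\le\frac{5CAN}{\gamma}.
$$

*Switches.* A round has at most $2N$ trials, so it suffices to count rounds. The expected number starting with $z\ge2/\gamma$ is at most one. At most $1+\Lambda/\log_2A$ start with $z<2/\gamma$. This proves statement 2 if $A\ge D$ or if $D$ is bounded by an absolute constant. Assume henceforth that $A<D$ and that $D$ is large.

At most $\sqrt\Lambda$ rounds have $\log_2y<\sqrt\Lambda$. Let $X$ count the other rounds that start with $z<2/\gamma$. In these rounds $\sqrt\Lambda\le\log_2y\le2\Lambda$, so
$$
b_0\le D^{1/14}/2\le b\le b_1:=(2\Lambda)^{1/7}.
$$
A round without a flag either is the last round or multiplies $z$ by at least $b$. At most $1+C\Lambda/\log D$ of the $X$ rounds are therefore without a flag.

Let $q(y)$ be the fraction of arms with $\Delta_iy\in[b_1^{-4},b_1^5]$. The conditional probability of a flag in one of these rounds is at most $1/2+b_1q(y)$. The values of $y$ are distinct powers of two, and each arm contributes to $q(y)$ for at most $1+9\log_2b_1$ of them. Hence
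$$
\mathbb EX\le1+\frac{C\Lambda}{\log D}+\frac12\mathbb EX+b_1(1+9\log_2b_1).
$$
The variable $X$ is bounded, so we may rearrange. Both $\sqrt\Lambda$ and $b_1\log b_1$ are $O(\Lambda/\log D)$, and $\log(AD)\le2\log D$. Statement 2 follows. ∎

## VI. Optimal tradeoffs and an example

**Corollary 10 (Separated means).**

1. *Let $x\in[-1,1]^N$ have coordinates of both signs and none equal to zero, and let $0\le\beta<1$. Over symmetric policies with $S(\epsilon x)=O(\log^\beta(1/\epsilon))$,*
$$
\inf\ \limsup_{\epsilon\to0}\frac{R(\epsilon x)}{H(\epsilon x)\log\log(1/\epsilon)}=1-\beta .
$$
*The infimum is approached by policies that do not depend on $x$.*

2. *Let $s\ge C_1N$, for a suitable absolute constant $C_1$. Consider policies with $S(m)\le s$ and $R(m)\le\Phi/\epsilon$ for all $\epsilon\in[e^{-L},1]$ and all $\epsilon$-separated $m$. The best attainable $\Phi$ is $\Theta(N+\log(1+L/s))$, with absolute constants.*

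*Proof.* For statement 1, suppose $\rho(u)\le k\log u$ for all large $u$, where $0<k<1-\beta$. For small $\eta$, Theorem 2 gives $S(e^{-L}x)=\Omega(L^{1-(1+\eta)k})$, which exceeds the budget. Conversely, apply Theorem 7 with $g(u)=1+(1-\beta)\log(1+u)$ if $\beta>0$, and with $g_0$ if $\beta=0$. Then let $\eta\to0$.

For statement 2, take $x=(1,-1,\dots,-1)$, for which $H(x)\ge1$. Theorem 2 gives $s\ge cLe^{-2\Phi}$, and (4) gives $\Phi\ge N/192$. Conversely, apply Theorem 7 with $\eta=1/2$, $C_1=2C$, and the constant function $g=\max\{1,\log(2CNL/s)\}$. ∎

For example, the simulations of [2] use means $[1\ 2\ 3\ 4]$ and threshold $2.5$. With noise standard deviation $\sigma$, the standardized instance is $\epsilon x$, where $\epsilon=1.5/\sigma$ and $x=(-1,-\frac13,\frac13,1)$. Here $H(x)=2$. As the noise grows, bounded exploration cost entails standardized regret $2\epsilon^{-1}\log\log(1/\epsilon)$, in the sense of Corollary 10. Allowing order $\sqrt{\log(1/\epsilon)}$ switches halves the constant. Regret $O(1/\epsilon)$ requires order $\log(1/\epsilon)$ switches.

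**Corollary 11 (No margin).** *One policy has $S(m)=O(N)$ and*
$$
R(m)=O\Big(\frac{N+\log(2+\log(1/\epsilon))}{\epsilon}\Big)
$$
*for every $\epsilon\in(0,1]$ and every instance whose positive gaps are at least $\epsilon$. Both terms are necessary. If $x\in\{0,-1\}^N$ has $k$ zeros, $1\le k<N$, then over all symmetric policies*
$$
\inf\ \limsup_{\epsilon\to0}\frac{\epsilon R(\epsilon x)}{\log\log(1/\epsilon)}=\frac{2(N-k)}N .
$$
*The infimum is unchanged if the exploration cost must be bounded.*

*Proof.* The upper bounds follow from Theorem 7 with $g=g_0$. Theorem 3 implies $\limsup_{u\to\infty}\rho(u)/\log u\ge1$, and (4) supplies the term $N/\epsilon$. ∎

**Corollary 12 (Gap-free satisficing).** *Let $A$ exceed a suitable absolute constant. Subject to (6), the optimal worst-case exploration cost over instances with $m^*=\gamma$ is*
$$
\Theta\left(N+\frac{N\log(2/\gamma)}{\log\big(A\min\{N,\log_2(2/\gamma)\}\big)}\right),
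$$
*with absolute constants. One policy attains it for all $\gamma\in(0,1]$.*

*Proof.* Combine Theorem 4 with Theorem 9, running the survey algorithm with the largest power of two not exceeding $A/C$. ∎

## VII. Conclusion

The exploration cost of satisficing depends sharply on the guarantee that the agent seeks. If regret may depend on the gaps of the non-satisfying arms, $O(N)$ switches suffice, at the price of one additive iterated-logarithm term. If regret may depend only on the margin of the best arm, the number of switches must grow as that margin shrinks, at the rate given by Corollary 12.

Our results assume Gaussian rewards, an attainable threshold, and no given horizon. The absolute constants have not been optimized, and the survey step takes effect only for very large $N$ and very small $\gamma$. The upper bounds also hold for the known-threshold objectives of [2] with $\delta>0$, whose regret is no larger, but we have proved the lower bounds only for $\delta=0$. The leading constant in Corollary 12 remains open.
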